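# Correlations and free energy of the Coulomb gas on non-orientable and bordered surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coulomb gas at coupling $\Gamma=2$ is solved in terms of Pfaffians on compact surfaces that are non-orientable or have a boundary. Boundaries carry Neumann conditions, and the metric is assumed to remain smooth under reflection in them. For a uniform background, the free energy is found through its constant term, which contains the determinant of the Laplacian. This proves the prediction of Jancovici, Manificat and Pisani for these systems. Their local correlations are shown to be universal in the bulk and at the wall. The gas on the round projective plane is realised by a Gaussian matrix pencil.

## 1. Introduction

The eigenvalues of Ginibre's (1965) quaternion matrices come in conjugate pairs. Those in the upper half-plane have a joint density proportional to

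$$\prod_{j<k}|z_j-z_k|^2|z_j-\bar z_k|^2\prod_{j=1}^N|z_j-\bar z_j|^2\,W(z_j),\tag{1}$$

with $W=e^{-|z|^2}$. Kanzieper (2002) expressed all correlation functions of (1), for a general weight $W$, as Pfaffians built from a skew product of polynomials. He also raised the questions of universality and of the matrix models behind such densities.

Equation (1) describes a Coulomb gas at $\Gamma=2$ next to an ideal dielectric (Neumann) wall. It is solvable because the half-plane is the quotient of the Riemann sphere by complex conjugation. Every compact surface that is non-orientable or has a boundary is likewise the quotient of a closed Riemann surface by an antiholomorphic involution. We use this to solve the gas in all these topologies.

The dependence on topology is the subject of a prediction by Jancovici, Manificat and Pisani (1994). They argued that a conducting Coulomb system has the finite-size corrections of a massless Gaussian field, with the opposite sign. On a surface of Euler characteristic $\chi$, the logarithm of the partition function should thus contain $-(\chi/12)\log N$. The same analogy suggests the constant term $\frac12\log\det'\Delta$. Zabrodin and Wiegmann (2006) made a related prediction for planar droplets.

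Closed orientable surfaces are well understood at $\Gamma=2$. The sphere was solved by Caillol (1981) and the torus by Forrester (2006). Klevtsov, Ma, Marinescu and Wiegmann (2017) treated determinantal processes in any genus through analytic torsion. Bourgoin (2025) obtained the free energy of the Coulomb gas itself from the bosonisation formula. We borrow these tools, together with the idea of averaging over line bundles.

For dielectric walls, Smith (1982) and Jancovici (1982) solved the gas near a circular or straight boundary. Jancovici and Šamaj (2001) and Téllez (2001) checked the finite-size corrections for the two-component gas in a strip and a disc. For the ensemble (1), scaling limits for special weights were found by Akemann, Byun and Kang (2022) and Byun and Forrester (2023), among others. Byun, Kang and Seo (2023) expanded its free energy for radial weights. All of these works rely on a symmetry or on explicit polynomials. We know of no earlier solution on a non-orientable surface, or on a bordered surface of general topology.

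Two difficulties arise there. First, the Vandermonde identity acquires a theta function that couples all the particles. A Pfaffian is linear in this function, so its phase must be controlled. Second, at a wall the skew product is nearly degenerate, and its small singular values contribute to the constant term of the free energy.

Section 2 states the results. Section 3 derives the Pfaffian representation, and Section 4 evaluates the functional determinants that enter it. Section 5 treats two examples at finite $N$ and then the large-$N$ limit. Section 6 concludes.

## 2. Partition function and correlation functions

### 2.1. The model

Let $\Sigma$ be a compact connected Riemannian surface of unit area, with Euler characteristic $\chi$, Gaussian curvature $K$, and $b\ge0$ boundary circles of total length $\ell$. Unless stated otherwise, $\Sigma$ is non-orientable or $b\ge1$.

Gluing the two sheets of the orientation cover along the boundary gives the *double* $X$. It is a closed connected Riemann surface of genus $g=1-\chi$, with an antiholomorphic involution $\sigma$ such that $\Sigma=X/\sigma$. The $b$ fixed circles of $\sigma$ are called *ovals*. The lifts of $x\in\Sigma$ are written $z$ and $\sigma z$.

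**Standing assumption.** The metric lifts to a smooth metric on $X$.

This is automatic if $b=0$. If $b\geq1$ it forces the boundary to be geodesic. It holds for constant curvature metrics with geodesic boundary, and hence for some metric in every conformal class. A function on $\Sigma$ will be called smooth if its lift to $X$ is smooth.

Let $\Delta\ge0$ be the Neumann Laplacian, and let $G$ be the kernel of $-2\pi\Delta^{-1}$ on functions of mean zero. Define $r$ by $G(x,y)=\log d(x,y)+r(x)+o(1)$ as $y\to x$. Given a smooth background $\rho$ with $\int_\Sigma\rho\,dA=N$, the Boltzmann factor at $\Gamma=2$ is $e^E$, where

$$E=\sum_{j\ne k}G(x_j,x_k)+\sum_jr(x_j)-2\sum_j\int G(x_j,\cdot)\rho\,dA+\iint G\,\rho\otimes\rho\;dA\,dA .\tag{2}$$

For an integrable weight $w\ge0$ with positive integral, the partition function and the $n$-point correlation function are

$$Z_N[w]=\frac1{N!}\int_{\Sigma^N}e^E\prod_jw(x_j),\qquad R_n=\frac1{(N-n)!\,Z_N[w]}\int_{\Sigma^{N-n}}e^E\prod_jw(x_j).\tag{3}$$

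The round hemisphere with $\rho=N$ and $w=|z-\bar z|(1+|z|^2)^{2N+1}W(z)$ gives (1).

### 2.2. Exact solution

Let $2N\ge g$. In Section 3.2 we construct Hermitian holomorphic line bundles $L_u$ on $X$, indexed by $u\in\mathbb R^g/\mathbb Z^g$, with Chern form $(\rho-K/4\pi)\,dA$. Each comes with:

* an orthonormal basis $s_1,\dots,s_{2N}$ of its holomorphic sections;
* a parallel unit section $\tau(z)\in (L_u)_z\otimes (L_u)_{\sigma z}$, defined off the ovals, with $\tau(\sigma z)=-\tau(z)$.

The skew product matrix and the prekernel are

$$(M_u)_{kl}=\int_\Sigma\frac{s_k(z)s_l(\sigma z)-s_l(z)s_k(\sigma z)}{\tau(z)}\,w\,dA,\qquad \kappa_u(z,z')=\sum_{k,l}s_k(z)(M_u^{-1})_{lk}\,s_l(z').\tag{4}$$

Write $\Box_u=2\bar\partial^*\bar\partial$ on sections of $L_u$. The symbol $\det'$ denotes the zeta-regularised product of the nonzero eigenvalues, and $\zeta$ is the Riemann zeta function.

**Theorem 1.** *For $2N\ge g$ and any $\rho$ and $w$ as above,*

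$$Z_N[w]=2^{-b/2}(2\pi)^{N+\chi/4}e^{\chi(3\zeta'(-1)-1/8)}\,(2\,{\det}'\Delta)^{1/2}\int({\det}'\Box_u)^{1/2}\,\mathrm{Pf}M_u\;du .\tag{5}$$

*The matrix $M_u$ is invertible for almost every $u$. Let $\Phi(u)$ be the integrand in (5), normalised to have integral one, and put $(p_1,\dots,p_{2n})=(z_1,\sigma z_1,\dots,z_n,\sigma z_n)$. Then*

$$R_n(x_1,\dots,x_n)=\int\Phi(u)\,\mathrm{Pf}\big[\kappa_u(p_k,p_l)\big]_{k,l=1}^{2n}\prod_{j=1}^n\frac{w(x_j)}{\tau(z_j)}\;du .\tag{6}$$

*If $b=0$, then, with inner products taken in $L^2(X,L_u)$,*

$$\mathrm{Pf}M_u=\big(\det[(ws_k,s_l)]\big)^{1/2}>0 .\tag{7}$$

For $g=0$ there is no integral over $u$. On the hemisphere, (6) is Kanzieper's formula.

### 2.3. Free energy and local correlations

**Theorem 2.** *Let $w=1$ and $\rho=N+\rho_0$, where $\rho_0$ is a fixed smooth function of mean zero. Under the standing assumption, as $N\to\infty$,*

$$\log Z_N=\Big(\frac N2+\frac\chi{12}\Big)\log\frac{2\pi^2}N-\gamma\,\ell\sqrt N+\chi\Big(2\zeta'(-1)-\frac16\Big)+\frac12\log(2\,{\det}'\Delta)+o(1),\tag{8}$$

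*where $\gamma=-(2\pi)^{-1/2}\int_0^\infty\log\mathrm{erf}\,t\,dt$. If $b=0$, the error is $O(N^{-1}\log N)$.*

The same formula holds in the known case of closed orientable surfaces (Section 5.2.2). So one expression covers every compact topology, with no separate term for orientability or for the number of walls.

The right-hand side of (8) does not depend on $\rho_0$. For smooth real $f$, the choice $\rho_0=\Delta f/4\pi$ adds $\sum_jf(x_j)-N\int f-\frac1{8\pi}\int|\nabla f|^2$ to $E$. Hence, in the gas with $\rho=N$,

$$\mathbb E\exp\Big(\sum_jf(x_j)-N\int_\Sigma f\Big)\longrightarrow\exp\Big(\frac1{8\pi}\int_\Sigma|\nabla f|^2\Big).$$

The charge fluctuations are therefore those of the Neumann free field on $\Sigma$.

**Theorem 3.** *Assume the hypotheses of Theorem 2. Let $x_j$ have the local coordinate $\xi_j/\sqrt N$, with $\xi_1,\dots,\xi_n$ fixed.*

*(i) In normal coordinates at an interior point,*

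$$N^{-n}R_n\longrightarrow\det\big[e^{\pi(\xi_j\bar\xi_k-|\xi_j|^2/2-|\xi_k|^2/2)}\big]_{j,k=1}^n .$$

*(ii) At a boundary point, use the coordinate whose real part is arclength along the wall and whose imaginary part is distance from it. For $\mathrm{Im}\,\xi_j>0$, $N^{-n}R_n$ tends to the Pfaffian of the kernel*

$$\kappa_\infty(\xi,\xi')=-2\sqrt2\,i\,e^{-\pi(\mathrm{Im}\,\xi)^2-\pi(\mathrm{Im}\,\xi')^2}\int_0^\infty\frac{e^{-2\pi t^2}\sin(2\pi t(\xi-\xi'))}{\mathrm{erf}(\sqrt{2\pi}\,t)}\,dt\tag{9}$$

*evaluated at the points $\xi_1,\bar\xi_1,\dots,\xi_n,\bar\xi_n$.*

These are the correlations of the complex Ginibre ensemble and of a straight dielectric wall.

### 2.4. A matrix model

**Theorem 4.** *Let $A$ be a $2N\times2N$ matrix of independent standard complex Gaussians, and let $\mathsf J=I_N\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The roots of $\det(A+z\mathsf J\bar A)$ form $N$ antipodal pairs $\pm\mathbf n_j$ on the Riemann sphere. Their joint density with respect to area is proportional to*

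$$\prod_{j<k}|\mathbf n_j\times\mathbf n_k|^2 .\tag{10}$$

*This is the gas (3) on the round projective plane with $\rho=N$ and $w=1$.*

The pencil is a companion of the complex, real and quaternion spherical ensembles (Krishnapur 2009, Forrester and Mays 2012, Mays 2013).

## 3. Derivation

### 3.1. Bosonisation in an arbitrary metric

In this subsection $X$ is any closed Riemann surface of genus $g$, with a smooth conformal metric of area $|X|$. Choose a symplectic homology basis $A_j,B_j$. Let $\omega_j$ be the normalised holomorphic differentials, $\Omega$ the period matrix and $Y=\mathrm{Im}\,\Omega$. Set

$$\theta(U)=\sum_{n\in\mathbb Z^g}e^{\pi i\,n\cdot\Omega n+2\pi i\,n\cdot U},\qquad\|\theta\|^2(U)=e^{-2\pi\,\mathrm{Im}U\cdot Y^{-1}\mathrm{Im}U}|\theta(U)|^2 .$$

For $g=0$, put $\theta=\det Y=1$. The Abel map, shifted by the Riemann constant, assigns to each line bundle of degree $g-1$ a point $U\in\mathbb C^g/(\mathbb Z^g+\Omega\mathbb Z^g)$. The bundle has a nonzero holomorphic section exactly when $\theta(U)=0$.

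Let $L$ be a Hermitian holomorphic line bundle of degree $m+g-1$, with $m\ge\max(g,1)$. Write its Chern form as $(\rho-K/4\pi)dA$, so that $\int_X\rho=m$. By Riemann–Roch it has an orthonormal basis of $m$ holomorphic sections $s_k$. Let $E_X(p)$ be the expression (2) for $m$ points on $X$. Then

$$\|\det s_k(p_j)\|^2=c^2\,\|\theta\|^2\Big(U\big(L-\textstyle\sum_jp_j\big)\Big)\,e^{E_X(p)},\tag{11}$$

where $c>0$ is given by

$$c^2=\frac{\big(2\sqrt\pi\,e^{6\zeta'(-1)-1/4}\big)^{g-1}}{(2\pi)^m\,{\det}'\Box}\Big(\frac{{\det}'\Delta_X}{|X|\det Y}\Big)^{-1/2}.\tag{12}$$

We first recall the known cases. By neutrality, $E_X$ is unchanged when $G(x,y)$ is replaced by $G(x,y)+f(x)+f(y)$. For $g\ge1$, the Arakelov metric on $X$ and an admissible metric on $L$, it therefore reduces to the sum of Arakelov's logarithmic Green function over $j\neq k$. Equations (11) and (12) are then the bosonisation formula of Alvarez-Gaumé *et al* (1987) and Fay (1992), with the constant determined by Wentworth (2012).

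On the unit sphere with constant $\rho$, the nonzero eigenvalues of $\Box$ are $k(k+m)$, with multiplicity $2k+m$. There the formula follows from the Vandermonde identity and the evaluation $\det'\Box=e^{m^2/2-4\zeta'(-1)}\prod_{k=1}^mk^{m-2k}$ (Weisberger 1987).

To reach general metrics, multiply the metric of $X$ by $e^{2\psi}$ and the squared norm on $L$ by $e^{\varphi}$, and work to first order. We have $\Box=\nabla^*\nabla-2\pi\rho+K/2$. The constant terms in the diagonal heat expansions on sections and on $(0,1)$-forms are thus $h_0=\rho/2-K/24\pi$ and $h_1=h_0-\rho$. For a fixed basis of sections, varying the zeta function gives

$$\delta\log\frac{{\det}'\Box}{\det[(s_k,s_l)]}=-\int(\varphi+2\psi)h_0+\int\varphi h_1=-\int(\varphi+\psi)\rho+\frac1{12\pi}\int\psi K .$$

For the same basis, $\delta\log\|\det s_k(p_j)\|^2=\sum_j\varphi(p_j)$. Polyakov's formula reads $\delta\log(\det'\Delta_X/|X|)=-\frac1{6\pi}\int\psi K$. Finally, $\delta(\rho\,dA)=\frac1{4\pi}\Delta(\varphi+\psi)\,dA$, and the change of distance lowers $r$ by $\psi$. Hence

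$$\delta E_X=\sum_j\varphi(p_j)-\int(\varphi+\psi)\rho .$$

The two sides of (11) have the same logarithmic variation, so (11) holds for all smooth metrics.

### 3.2. Taking the square root

Return to the double of $\Sigma$. Since $\sigma$ reverses orientation, the invariant classes in $H_1(X,\mathbb Z)$ form a primitive isotropic sublattice of rank $g$. Take $A_1,\dots,A_g$ to be a basis of it. The holomorphic form $\overline{\sigma^*\omega_j}$ has the same $A$-periods as $\omega_j$, so the two are equal.

Fix $z_0\in X$. The Abel image of $z+\sigma z-z_0-\sigma z_0$ is then real:

$$\alpha(x)=2\,\mathrm{Re}\int_{z_0}^z\omega\in\mathbb R^g/\mathbb Z^g .$$

Define $L_u$ by $U(L_u-Nz_0-N\sigma z_0)=u$, and give it a metric with Chern form $(\rho-K/4\pi)dA$. Let $c_u$ be its constant (12), with $m=2N$. The bundle $L_u\otimes\sigma^*L_u$ is flat, because the curvatures of its factors cancel.

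**Lemma 1.** *Off the ovals, $L_u\otimes\sigma^*L_u$ has a parallel unit section $\tau$, odd under $\sigma$, such that for $p=(z_1,\sigma z_1,\dots,z_N,\sigma z_N)$*

$$\det s_k(p_l)=c_u\,\theta\Big(u-\sum_j\alpha(x_j)\Big)\,e^{E}\prod_j\tau(z_j).\tag{13}$$

*The two limits of $\tau$ at an oval are opposite. The holonomy of $L_u$ around each oval is $-1$.*

*Proof.* Write $U(p)=U(L_u-\sum p_l)$ for $p\in X^{2N}$. Near the set where $U(p)$ is real, it has a holomorphic lift to $\mathbb C^g/\mathbb Z^g$ with small imaginary part. There $\theta(U(p))$ is a holomorphic function. By (11), $\det s_k(p_l)/\theta(U)$ is holomorphic and nonzero as long as the points are distinct. Put

$$\phi=E_X-2\pi\,\mathrm{Im}U\cdot Y^{-1}\mathrm{Im}U,\qquad t=\frac{\det s_k(p_l)}{c_u\,\theta(U)\,e^{\phi/2}} .$$

Then $t$ has unit norm, and the formula for the Chern connection gives $\nabla t=i\,\mathrm{Im}(\partial\phi)\,t$.

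Let $\iota$ apply $\sigma$ to all points and then exchange some pairs of labels. It is antiholomorphic and preserves $E_X$, so it reverses the sign of $\mathrm{Im}\,\partial E_X$. That form therefore vanishes along the fixed set of $\iota$. The other term of $\phi$ has zero differential where $U$ is real. Thus $t$ is parallel along any family of configurations fixed by $\iota$ on which $U$ is real.

Near a collision of $p_1$ and $p_2$ alone, $e^{\phi/2}$ is $|p_1-p_2|$ times a smooth positive function, in a local holomorphic coordinate. Hence

$$t=\frac{p_1-p_2}{|p_1-p_2|}\times(\text{a continuous unit section}).\tag{14}$$

Consider first the family $p=(z_1,\sigma z_1,\dots)$, on which $U=u-\sum\alpha(x_j)$. The method of images gives $G(x,x')=G_X(z,z')+G_X(z,\sigma z')$, and so $E_X=2E$.

Fix $z_2,\dots,z_N$. As a function of $z_1$, $t$ defines a parallel unit section $\tau$ of $L_u\otimes\sigma^*L_u$. It extends over the finitely many omitted points because the bundle is flat. It is odd because the determinant is antisymmetric. By (14) it changes sign across an oval.

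The quotient $t/\prod_j\tau(z_j)$ is a locally constant function of distinct interior points $x_1,\dots,x_N$ of $\Sigma$. These configurations form a connected set, so the quotient is constant. Absorbing its $N$th root into $\tau$ gives (13).

Next let $p_1\neq p_2$ lie on one oval, with the remaining points in conjugate pairs. Again $U$ is real, since $\omega$ is real along the oval. As $p_1$ goes round the oval from one side of $p_2$ to the other, $t$ is parallel. By (14) its initial and final values are opposite. So the holonomy is $-1$. ∎

### 3.3. Integration

Divide (13) by $\prod\tau(z_j)$ and integrate against $\prod w(x_j)$. De Bruijn's (1955) formula gives

$$\frac{\mathrm{Pf}M_u}{c_u}=\frac1{N!}\int_{\Sigma^N}\theta\Big(u-\sum_j\alpha(x_j)\Big)e^E\prod_jw(x_j).$$

The mean of $\theta$ over $\mathbb R^g/\mathbb Z^g$ is its constant Fourier coefficient, which is one. Therefore

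$$Z_N[w]=\int\frac{\mathrm{Pf}M_u}{c_u}\,du,\qquad\Phi(u)=\mathbb E\,\theta\Big(u-\sum_j\alpha(x_j)\Big).\tag{15}$$

Thus $\Phi$ is entire and has mean one, so $M_u$ is invertible almost everywhere. Equation (5) follows from (15), (12) and Lemma 2 below.

For (6), integrate (13) over $N-n$ points only, and regard $M=M_u$ as a two-form. The columns $v_l=(s_k(p_l))_k$ satisfy

$$v_1\wedge\dots\wedge v_{2n}\wedge\frac{M^{N-n}}{(N-n)!}=\mathrm{Pf}[\kappa_u(p_k,p_l)]\;\frac{M^N}{N!},$$

as one checks in a symplectic basis for $M$. Integrating over $u$ gives (6).

Define an antiunitary operator $J$ on $L^2(X,L_u)$ by the pointwise identity

$$(f,Jh)_z=f(z)h(\sigma z)/\tau(z).$$

Then $(M_u)_{kl}=(ws_k,Js_l)$. The oddness of $\tau$ gives $J^2=-1$. Since $\tau$ is parallel, $J$ commutes with $\Box_u$ away from the ovals.

Suppose $b=0$. Then $J$ preserves holomorphic sections, so

$$M_u[w]=[(ws_k,s_l)]\,M_u[1],\qquad M_u[1]\ \text{unitary}.$$

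This proves (7) up to a phase. To fix the phase, it suffices to show that $\theta\ge0$ on $\mathbb R^g$.

In a basis made of pairs $s,Js$, the quotient $\det s_k(p_l)/\prod\tau(z_j)$ is $(-1)^N$ times the determinant of the complex form of a quaternion matrix. Such determinants are nonnegative. By (13), $\theta(u-\sum\alpha(x_j))$ has constant argument where it is nonzero.

The forms $\mathrm{Re}\,\omega_j$ are linearly independent, so sums of $g$ values of $\alpha$ cover an open set. Sums of sufficiently many values then cover the torus. Since $\theta$ does not depend on $N$ and has mean one, it is nonnegative. This proves (7).

## 4. Functional determinants

### 4.1. The Laplacian on the double

**Lemma 2.** *In the homology basis of Section 3.2,*

$$\frac{{\det}'\Delta_X}{|X|\det Y}=2^{g+1-2b}\,({\det}'\Delta)^2 .\tag{16}$$

Relations of this kind occur in string theory (Blau *et al* 1988). We need the exact power of two.

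*Proof.* Let $\Delta_-$ be the restriction of $\Delta_X$ to $\sigma$-odd functions, so that $\det'\Delta_X=\det'\Delta\,\det\Delta_-$. Forms on $\Sigma$ with absolute boundary conditions correspond to $\sigma$-invariant forms on $X$. The Laplacians $\Delta_q$ on $q$-forms thus satisfy $\Delta_0=\Delta$, $\Delta_2\cong\Delta_-$ and $\det'\Delta_1=\det'\Delta\,\det\Delta_-$.

Let $V_q$ be the covolume of the integral classes among harmonic $q$-forms on $\Sigma$. For a metric that is a product near the boundary, the Cheeger–Müller theorem states that

$$\prod_q({\det}'\Delta_q)^{(-1)^{q+1}q/2}=\prod_q\big(V_q\,|\mathrm{Tor}\,H_q(\Sigma,\mathbb Z)|\big)^{(-1)^q}$$

(Bismut and Zhang 1992, Lück 1993, Brüning and Ma 2013). Its boundary correction is absent because $\chi(\partial\Sigma)=0$. Here it reads

$$\frac{{\det}'\Delta}{\det\Delta_-}=\frac{|\Sigma|}{T^2V_1^2},\qquad T=\begin{cases}2,&b=0,\\1,&b\ge1.\end{cases}\tag{17}$$

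Our metric becomes a product near the ovals after a smooth $\sigma$-invariant conformal change. Such a change preserves $V_1$. It also preserves $\det'\Delta/(|\Sigma|\det\Delta_-)$. Indeed, the logarithmic variation of this ratio is proportional to the constant term of $\mathrm{Tr}(\psi\,\sigma^*e^{-t\Delta_X})$. The fixed set of $\sigma$ is one-dimensional, so this trace expands in the powers $t^{k-1/2}$ and has no constant term. Hence (17) holds for our metric.

The forms $\mathrm{Re}\,\omega_j$ are a basis of harmonic one-forms on $\Sigma$. By the bilinear relations their Gram matrix on $\Sigma$ is $Y/2$. Their period on a cycle of $\Sigma$ is half their period on its full preimage in $X$. Let $I$ be the index of these preimages in the lattice spanned by the $A_j$. Then

$$V_1^2=4^gI^{-2}\det(Y/2)=2^gI^{-2}\det Y .$$

If $b=0$, use the transfer exact sequence

$$H_1(\Sigma,\mathbb Z)\to H_1(X,\mathbb Z)\to H_1(\Sigma,\mathbb Z^{\rm or})\cong H^1(\Sigma,\mathbb Z),$$

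where $\mathbb Z^{\rm or}$ is the orientation system. The last group is torsion-free, so the preimages form a primitive sublattice and $I=1$.

If $b\ge1$, every loop based on the boundary lifts to a loop in $X$. The preimages therefore form $(1+\sigma_*)H_1(X,\mathbb Z)$. This has index $I=2^{b-1}$ in the invariant lattice (Gross and Harris 1981).

In both cases $T^2V_1^2=2^{g+2-2b}\det Y$. With $|\Sigma|=1$ and $|X|=2$, this gives (16). ∎

The proof of Theorem 1 is now complete.

### 4.2. The magnetic Laplacian

**Lemma 3.** *Let $X$ be a closed Riemann surface of integer area and Euler characteristic $\chi_X$. Let $\rho=N+\rho_0$, with $\rho_0$ fixed, smooth and of mean zero. Uniformly over line bundles with Chern form $(\rho-K/4\pi)dA$,*

$$\log{\det}'\Box=-\Big(\frac{N|X|}2+\frac{\chi_X}{12}\Big)\log2N-\chi_X\Big(\zeta'(-1)+\frac{\log2\pi}{12}+\frac1{24}\Big)+O\Big(\frac{\log N}N\Big).\tag{18}$$

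*Proof.* Let $\mathcal L$ have Chern form $dA$, and let $F$ be a fixed Hermitian holomorphic line bundle of degree $e$. In complex dimension one, Finski's (2018) expansion of analytic torsion states that, on $\mathcal L^N\otimes F$,

$$-\log{\det}'(\bar\partial^*\bar\partial)=\Big(\frac{N|X|}2+\frac{\chi_X}3+\frac e2\Big)\log N+\chi_X\Big(\zeta'(-1)+\frac{\log2\pi}{12}+\frac7{24}\Big)+\frac e2+O\Big(\frac{\log N}N\Big).$$

Take $F$ with Chern form $(\rho_0-K/4\pi)dA$, so that $e=-\chi_X/2$. The spectral zeta function at zero equals $\int h_0-N|X|=-N|X|/2-\chi_X/12$. Doubling the operator adds this number times $\log2$, which gives (18) for $\mathcal L^N\otimes F$.

Any other bundle with the same curvature is isomorphic to this one on the universal cover. The nonzero spectrum of $\Box$ is that of $2\bar\partial\bar\partial^*=\nabla^*\nabla+2\pi\rho+K/2$ on $(0,1)$-forms. The potential here exceeds $N$ when $N$ is large.

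Write both heat traces as sums over the covering group. The terms of the identity element agree. By the diamagnetic inequality and the Gaussian bound on the scalar heat kernel, the other terms total at most $Ce^{-Nt-a/t}$, for some $a>0$. The logarithms of the two determinants thus differ by at most $2C\int_0^\infty e^{-Nt-a/t}\,dt/t$. This is smaller than any power of $1/N$. ∎

## 5. The gas in a uniform background

### 5.1. Finite-$N$ solutions

#### 5.1.1. Klein bottle

For a flat metric and $\rho=N$, the eigenvalues of $\Box_u$ are $4\pi Nk$, each with multiplicity $2N$. Hence $\det'\Box_u=(2N)^{-N}$. Equations (5) and (7) give, for every $N\geq1$,

$$Z_N=(2\pi^2/N)^{N/2}\,(2\,{\det}'\Delta)^{1/2}.$$

In this case (8) has no error term.

#### 5.1.2. Projective plane

Here $g=0$ and $\sigma z=-1/\bar z$. For the round metric and $\rho=N$, the method of images gives the density (10). By (7),

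$$(Z_N[w]/Z_N[1])^2=\det[(ws_k,s_l)].$$

The right-hand side is the generating functional of the gas of $2N$ points on the sphere. So that gas, viewed modulo the antipodal map, is the union of two independent copies of (10). Expanding to second order in $w-1$ gives, at angular separation $\vartheta$,

$$R_2=N^2\big[1-\cos^{4N-2}(\vartheta/2)-\sin^{4N-2}(\vartheta/2)\big].$$

*Proof of Theorem 4.* A column $a$ of $A$ defines a quaternion column with complex form $(a,\mathsf J\bar a)$. Thus $A$ defines a standard Gaussian real-linear map $Q:\mathbb R^{2N}\to\mathbb H^N$. The linear algebra of such maps was studied by Dlab and Ringel (1978).

Identify a unit imaginary quaternion $\mathbf n$ with the point $z$ for which $(1,z)^T$ is an eigenvector of $\mathbf n$ with eigenvalue $i$. For real vectors $v,v'$,

$$Qv+(Qv')\mathbf n=0\iff(A+z\mathsf J\bar A)(v+iv')=0 .$$

So the roots are those $\mathbf n$ for which the range of $Q$ contains a real plane stable under right multiplication by $\mathbf n$. They come in pairs $\pm\mathbf n$.

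Such a plane lies in a quaternion line. By induction, $Q=VRO^T$ with $V\in Sp(N)$, $O\in O(2N)$, and $R$ upper triangular with blocks $R_{jk}:\mathbb R^2\to\mathbb H$. Almost surely the roots are distinct. Each of the $N!$ orderings of the pairs then determines $V$ and $O$ up to $Sp(1)^N\times O(2)^N$. The diagonal blocks have the form

$$R_{jj}=q_j\,(1,\mathbf n_j)\,C_j,\qquad|q_j|=1,\quad C_j\in GL_2(\mathbb R),$$

where $\pm\mathbf n_j$ are the roots.

Ordered by distance from the diagonal, the differential of this decomposition is block triangular. Its Jacobian is a constant times the product, over $j>k$, of the absolute determinants of

$$\mathbb H\oplus M_2(\mathbb R)\ni(q,B)\longmapsto qR_{kk}-R_{jj}B\in\mathbb H^2 .$$

Removing $C_j$ and $C_k$ produces the factor $(\det C_j\det C_k)^2$. Up to isometries, the remaining map is $(q,b_1,b_2)\mapsto(q-b_1,\,q\mathbf n_k-b_2)$, with $b_1,b_2$ in the plane $\mathbb R+\mathbb R\mathbf n_j$.

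The determinant of this map is that of $q\mapsto q\mathbf n_k^\perp$ on the same plane, where $\mathbf n_k^\perp$ is the component of $\mathbf n_k$ orthogonal to $\mathbf n_j$. Its absolute value is $|\mathbf n_j\times\mathbf n_k|^2$.

The other factors are the Gaussian density and $\prod_j|\det C_j|^{2N-2}$. They are unchanged when one diagonal block is multiplied on the right by a unit quaternion, which rotates $\mathbf n_j$ arbitrarily. Integrating them out gives (10). ∎

### 5.2. Limit of infinitely many particles

From now on $w=1$ and $\rho=N+\rho_0$. All estimates are uniform in $u$, and *negligible* means $O(N^{-k})$ for every $k$.

Let $P$ be the orthogonal projection onto the space $\mathcal H$ of holomorphic sections of $L_u$. We use two facts about its kernel (Dai, Liu and Ma 2006; Ma and Marinescu 2007, sections 4.1 and 4.2). Fix a small $\varepsilon>0$ and write $d=d(z,z')$.

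**(a)** Up to a negligible error, $P(z,z')$ vanishes for $d>\varepsilon$ and depends only on the metric and connection in the $\varepsilon$-ball about $z$. This follows from the spectral gap and finite propagation speed, so it is uniform under flat twists.

**(b)** Let $\Pi$ denote parallel transport along the shortest geodesic. For $d\le\varepsilon$ and some $a>0$, up to a negligible error,

$$P(z,z')=Ne^{-\pi Nd^2/2}\,\Pi(z,z')+O(e^{-a\sqrt Nd}).$$

There is no term of order $\sqrt N$, because the leading part of the Chern form is $N$ times the Kähler form.

#### 5.2.1. The Pfaffian

**Lemma 4.** $\;\log|\mathrm{Pf}M_u|=-\gamma\ell\sqrt N+\frac b2\log2+o(1)$.

*Proof.* By (7) we may assume $b\ge1$. Let $P'=JPJ^{-1}$ be the projection onto $J\mathcal H$. The singular values $\lambda_1\le\dots\le\lambda_{2N}\le1$ of $M_u$ are those of $P'$ restricted to $\mathcal H$.

On a small disc, $\tau$ agrees with a smooth parallel section up to the sign change at an oval. So (a) gives, up to a negligible error,

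$$P'(z,z')=\pm P(z,z'),\tag{19}$$

with the minus sign when the two nearby points lie on opposite sides of an oval.

*The flat model.* For an oval of length $\ell_i$, take the flat cylinder $(\mathbb R/\ell_i\mathbb Z)\times\mathbb R$ with coordinates $(x,y)$. Give it the line bundle with Chern form $N\,dx\,dy$ and holonomy $-1$ along $y=0$. Use a frame that is parallel along $y=0$ and along the normals. An orthonormal basis of holomorphic sections is

$$e_j=(2N)^{1/4}\ell_i^{-1/2}\,e^{-2\pi ijx/\ell_i}\,e^{-\pi N(y-j/N\ell_i)^2},\qquad j\in\mathbb Z+\tfrac12 .$$

On the disjoint union of these $b$ cylinders, let $P_0$ be the projection onto holomorphic sections. Put $S=\mathrm{sgn}\,y$ and $P_0'=SP_0S$. Then

$$P_0Se_j=\mathrm{erf}(hj)\,e_j,\qquad h=\frac{\sqrt{2\pi}}{\ell_i\sqrt N}.$$

So the singular values $\lambda^0_1\le\lambda_2^0\le\cdots$ of $P_0'$ on the range of $P_0$ are the numbers $|\mathrm{erf}(hj)|$. In particular, $\lambda_1^0$ is of order $N^{-1/2}$.

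*Comparison of kernels.* Put $\eta=N^{-1/2}\log^2N$ and $\delta=N^2\eta^6=N^{-1}\log^{12}N$. All four kernels are negligible at distances beyond $\eta$.

By Lemma 1 the holonomies agree. Fermi coordinates and the frame above therefore identify the collars $|y|\le3\eta$ in $X$ with those in the model. The ovals are geodesics, so the metric is $(1+O(y^2))dx^2+dy^2$. The two connections differ by $O(N|y|^3+|y|)\,dx$.

For points of a collar at distance $O(\eta)$, the two values of $Nd^2$ differ by $O(N\eta^4)$. The geodesic and the straight segment joining them enclose an area $O(\eta^4)$. Hence the two parallel transports also differ by $O(N\eta^4)$.

By (b) and (19), the kernels of $P-P_0$ and $P'-P_0'$ are $O(N^2\eta^4)$ there. Schur's test gives

$$\|(P-P_0)f\|+\|(P'-P_0')f\|\le C\delta\|f\|\tag{20}$$

for $f$ supported in $|y|\le2\eta$. Here and below we discard negligible tails outside the collars.

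*Comparison of singular values.* On $\mathcal H$, the operator $P(P-P')$ has eigenvalues $1-\lambda_k^2$. Suppose $1-\lambda_k^2\ge N^{-2}$, and let $f$ be in the span of the first $k$ eigenvectors. Then $f=P(P-P')f'$ with $\|f'\|\le N^2\|f\|$. By (19), $f$ is negligible outside $|y|\le2\eta$.

This has two consequences. First, the number of such $k$ is at most

$$2\int_{|y|\le2\eta}P(z,z)\,dA=O(N\eta).$$

Second, (20) shows that the sections $P_0f$ form a $k$-dimensional space on which $P_0'$ has norm at most $\lambda_k+C\delta$. The min–max principle gives $\lambda_k^0\le\lambda_k+C\delta$. This inequality is trivial when $1-\lambda_k^2<N^{-2}$.

Exchanging the roles of $X$ and the model, we obtain

$$|\lambda_k-\lambda_k^0|\le C\delta,\qquad k\le2N .\tag{21}$$

Since $\delta=o(\lambda_1^0)$, it follows that

$$\sum_{k\le CN\eta}|\log\lambda_k-\log\lambda_k^0|\le C'\delta\sum_{k\le CN\eta}\frac1{\lambda_k^0}=O(\delta\sqrt N\log^2N)=o(1).$$

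The remaining terms total $O(1/N)$ on $X$ and are negligible in the model.

*The model sum.* The product formula for $\cosh$ gives

$$\sum_{j\in\mathbb Z+1/2}\log\frac{|hj|}{\sqrt{1+h^2j^2}}=-\log\cosh\frac\pi h=\frac1h\int_{\mathbb R}\log\frac{|t|}{\sqrt{1+t^2}}\,dt+\log2+o(1).$$

The function $\log|\mathrm{erf}\,t|-\log(|t|/\sqrt{1+t^2})$ is smooth, and it and its derivatives are integrable. Applying Poisson summation to it yields

$$\sum_j\log|\mathrm{erf}(hj)|=\frac2h\int_0^\infty\log\mathrm{erf}\,t\,dt+\log2+o(1).$$

Summing over the ovals and using $|\mathrm{Pf}M_u|^2=\prod_k\lambda_k$ proves the lemma. ∎

#### 5.2.2. Free energy

*Proof of Theorem 2.* For $b=0$, insert (7) and (18) into (5), with $|X|=2$ and $\chi_X=2\chi$. This gives (8) with the stated error.

For $b\ge1$, let $B_N$ be the exponential of the explicit terms in (8). The factor $2^{b/2}$ of Lemma 4 cancels the factor $2^{-b/2}$ in (5). Lemmas 3 and 4 therefore give

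$$|\Phi(u)|=\frac{B_N}{Z_N}\,(1+o(1)),\qquad\text{uniformly for }u\in\mathbb R^g .$$

It remains to exclude cancellation in the integral over $u$. By (15), the functions $\Phi$ are entire, $\mathbb Z^g$-periodic and of mean one. They satisfy $|\Phi(u)|\le Ce^{C|\mathrm{Im}\,u|^2}$, with $C$ independent of $N$. So they form a normal family.

Let $\Phi_\infty$ be a subsequential limit. It has a constant modulus $\beta\ge1$ on $\mathbb R^g$. Hence $\Phi_\infty(u)\overline{\Phi_\infty(\bar u)}=\beta^2$ on $\mathbb C^g$, and $\Phi_\infty$ has no zeros.

The growth bound then makes $\log\Phi_\infty$ a polynomial. Its gradient is periodic, hence constant. Thus $\Phi_\infty$ is a single Fourier mode, and since its mean is one, $\Phi_\infty=1$. We conclude that $B_N/Z_N\to1$. ∎

For a closed orientable surface, apply (11) to the surface itself, with $m=N$. Integrate over the points and over the whole Jacobian, on which $\|\theta\|^2$ has mean $(\det2Y)^{-1/2}$. Lemma 3 then gives (8) with $\ell=0$. This is the case treated by Bourgoin (2025).

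#### 5.2.3. Local correlations

*Proof of Theorem 3.* The function $\Phi$ is uniformly bounded and has mean one. It therefore suffices to prove each limit for the Pfaffian in (6), uniformly in $u$.

By (4), the operator $\mathcal K$ with kernel $\kappa_u(z,\sigma z')/\tau(z')$ is the projection onto $\mathcal H$ along $(J\mathcal H)^\perp$. So $\mathcal KP=P$ and $\mathcal KP'=\mathcal K$. If $b=0$, then $\mathcal K=P$. Otherwise (21) gives $\|\mathcal K\|=1/\lambda_1=O(\sqrt N)$.

(i) For $z'$ at a fixed positive distance from the ovals, (19) shows that

$$\mathcal K(\cdot,z')-P(\cdot,z')=\mathcal K\,(P'-P)(\cdot,z')$$

is negligible in $L^2$. It lies in $\mathcal H$ and $P(z,z)=O(N)$, so it is also negligible pointwise.

Choose all lifts $z_j$ on the same local sheet. The entries $\kappa_u(z_j,z_k)$ and $\kappa_u(\sigma z_j,\sigma z_k)$ are then negligible. The Pfaffian divided by $\prod\tau(z_j)$ reduces to $\det[P(z_j,z_k)]$, and (b) gives the limit.

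(ii) Let $z,z'$ be within $O(N^{-1/2})$ of a point on an oval. The model counterpart of $\mathcal K(\cdot,z')$ is

$$f_0=\mathrm{sgn}(y')\sum_j\frac{\overline{e_j(z')}}{\mathrm{erf}(hj)}\,e_j .$$

It satisfies $P_0'f_0=P_0'(\cdot,z')$ and $\|f_0\|=O(N^{3/4})$, and it is negligible outside $|y|\le\eta$.

Put $f=Pf_0$ and $v=P'(\cdot,z')-P'f$. The kernel comparison and (20) give $\|v\|=O(\delta N^{3/4})$ and $f(z)-f_0(z)=O(\delta N^{5/4})$. Moreover,

$$\mathcal K(\cdot,z')=f+\mathcal Kv .$$

Hence $\|\mathcal K(\cdot,z')\|=O(N^{3/4})$. The antisymmetry of $\kappa_u$ gives the same bound for $\|\mathcal K(z,\cdot)\|$. By the Cauchy–Schwarz inequality, $(\mathcal Kv)(z)=O(\delta N^{3/2})=o(N)$.

In the collar frame, $\tau$ is a constant phase times $\mathrm{sgn}\,y$. That phase cancels in (6), so we set it to one. Then

$$\kappa_u(z,z')=\sum_j\frac{e_j(z)\,\overline{e_j(\sigma z')}}{\mathrm{erf}(hj)}+o(N).$$

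Pair $j$ with $-j$ and put $t=j/(\ell_i\sqrt N)$. After division by $N$, the sum is a Riemann sum for (9). ∎

## 6. Conclusions

The Pfaffian structure of the non-Hermitian symplectic ensemble extends to the quotient of any closed Riemann surface by an antiholomorphic involution. Polynomials are replaced by sections of a line bundle, and the bundle is averaged over a real torus [Eqs. (5) and (6)]. For the antipodal map of the round sphere, the gas is again the spectrum of a Gaussian matrix model [Eq. (10)].

At $\Gamma=2$, the free energy (8) confirms the Gaussian free field prediction in every compact topology, including the constant term. The powers of two that come from the homology of the double cancel against those from the small singular values at the wall.

The exact formulas allow an arbitrary integrable weight. The asymptotic results assume $w=1$, a background $N+\rho_0$, and a metric that is smooth on the double. They do not cover walls with nonzero geodesic curvature, such as those of a bounded Euclidean domain.
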